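# The Instance-Wise Regret–Inference Frontier of Design-Based Bandits Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In design-based bandits with network interference, the known Pareto frontier between regret and the error of the estimated average treatment effect (ATE) describes only the worst reward sequence. We determine the frontier sequence by sequence, as the value of an explicit convex program. One algorithm attains this value on all sequences at once, up to an additive $O(\sqrt{nT\log T})$ for $n$ exposure super arms and $T$ rounds. Conversely, near any sequence whose local averages stay away from 0 and 1, every uniformly accurate policy must pay this value, even if it was built for that sequence. Adapting to the sequence costs a logarithmic factor in squared error, which we determine up to constants. For two arms, the frontier has a closed form in terms of the taut string through the cumulative treatment effect. In particular, two sequences with the same ATE can have polynomially different frontiers.

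## 1 Introduction

A sequential experiment on a network should earn high rewards, estimate treatment effects, and support inference while it runs. Wang et al. (2025) study these three objectives in the adversarial, or design-based, `MAB-N` model. With $n$ exposure super arms, their Pareto frontier is $e\sqrt{\mathcal R}\approx\sqrt n$, where $e$ is the ATE estimation error and $\mathcal R$ is the regret. Their algorithm `EXP3-N-CS` reaches it by adding uniform exploration on a fixed schedule.

Their lower bound is built from stationary rewards with constant gaps. The purpose of a design-based model, however, is to allow effects that appear, fade and change sign. The ATE averages over all rounds, so exploration cannot be completed early, and its cost changes from round to round. This leads to our question:

*On a given reward sequence, how much regret does a given accuracy cost, and can one policy pay only that amount on every sequence?*

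We make the following contributions.

- We define an instance-wise frontier $F_\nu$ and prove that it is a local minimax lower bound (Theorem 4.1). We evaluate it for two arms, and for any number of arms when one arm is always best (Proposition 4.2).
- We introduce `EXP3-N-VB` (variance budget), which attains $F_\nu$ on every instance and comes with a finite-sample confidence sequence (Theorem 5.2). It improves on `EXP3-N-CS` by a power of $T$ on simple instances.
- We show that the logarithmic factor in its error is necessary for every policy that attains $F_\nu$ everywhere (Theorem 4.3).

**Table 1.** Regret–inference frontiers.

| Paper | Rewards | Estimand | Frontier |
|---|---|---|---|
| Simchi-Levi and Wang (2023) | stationary | ATE | worst case |
| Ma et al. (2026) | stationary | linear functionals | instance-wise |
| Sahu and Wells (2026) | drifting | current effect | worst case |
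| Wang et al. (2025) | arbitrary | time-averaged ATE | worst case |
| **This paper** | arbitrary | time-averaged ATE | instance-wise |

Section 2 covers earlier work and Section 3 defines the model and the frontier. Section 4 contains the lower bounds, Section 5 the algorithm, and Section 6 three examples. All proofs are in the Appendix.

## 2 Related Work

**Trade-off between inference and regret.** For stationary rewards, the trade-off is studied by Erraqabi et al. (2017), Simchi-Levi and Wang (2023) and Lin et al. (2026), and under interference by Zhang and Wang (2024). The closest instance-dependent result is that of Ma et al. (2026). For uniformly valid inference in stationary Gaussian bandits with gaps $\Delta_i$, they find a trade-off governed by $\sum_i\Delta_i$. Our frontier reduces to this quantity on constant sequences. Sahu and Wells (2026) give a minimax trade-off between dynamic regret and inference on the current effect. In the design-based model, Liang and Bojinov (2023) introduce the mixture design that `EXP3-N-CS` uses, and Dai et al. (2023) minimize variance online without a reward objective.

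**Online learning with budgets.** We treat variance as a resource with a budget. The exponential potential that enforces the budget is due to Sinha and Vaze (2024) and Sarkar et al. (2025). Immorlica et al. (2022) and Sarkar et al. (2025) show that adversarial budget problems entail a logarithmic loss, and our proof of Theorem 4.3 uses nested instances in the same spirit. Those results compare with a fixed action and assume bounded consumption or bounded gradients. We need time-varying comparators, and our consumption $1/p$ is unbounded. We therefore combine the potential with an implicit update (Duchi et al., 2010) and the fixed-share analysis of exponential weights (Herbster and Warmuth, 1998; Auer et al., 2002; Cesa-Bianchi et al., 2012). Our main new step is to show that the resulting benchmark is a lower bound for arbitrary policies and estimators.

**Other tools.** The duality between total-variation penalties and taut strings is classical in regression (Mammen and van de Geer, 1997; Davies and Kovac, 2001). Our confidence sequence combines the normal mixture (Robbins, 1970) with the mirrored importance-weighted estimators used by Waudby-Smith et al. (2024).

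## 3 Preliminaries

### 3.1 Adversarial `MAB-N`

We use the model of Wang et al. (2025). An instance $\nu\in\mathcal E_0$ fixes a reward $Y_{k,t}(A)\in[0,1]$ for every unit $k$, round $t$ and treatment assignment $A$. An exposure mapping and a clustering determine a set $\mathcal U_{\mathcal E}$ of exposure super arms. We call them *arms* and label them $1,\dots,n$. As in that paper, we assume $2\le n\le T$, and the network enters the bounds through $n$ and the arms' rewards.

In round $t$ the policy picks an arm $S_t$. A fixed sampling rule then draws an assignment $A_t$ with exposure $S_t$, and the rewards of the units are observed. Their average $R_t\in[0,1]$ has conditional mean $y_t(S_t)$, where the table $y=y^\nu\in[0,1]^{T\times n}$ is determined by $\nu$.

Each assignment has only one exposure super arm, so every table arises from an instance: give all units the reward $y_t(i)$ whenever the exposure is $i$. When we use a table as an instance, we mean this one.

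### 3.2 Learning objectives

The ATE up to round $t$ is $\bar\tau_t(i,j)=\frac1t\sum_{s\le t}(y_s(i)-y_s(j))$.

**Objective 1: Regret minimization.** The regret is $\mathcal R_\nu(\pi)=\max_i\sum_{t\le T}y_t(i)-\mathbb E\sum_{t\le T}R_t$. It can be negative.

**Objective 2: Continual inference.** A $(1-\delta)$ confidence sequence (CS) consists of intervals $I_t(i,j)$ that, with probability at least $1-\delta$, contain $\bar\tau_t(i,j)$ for all $t$.

**Objective 3: ATE estimation.** The error is $e_\nu(\hat\Delta)=\max_{i,j}\mathbb E|\hat\Delta(i,j)-\bar\tau_T(i,j)|$. A policy is *$\varepsilon$-accurate* if it admits an estimator with $e_\nu(\hat\Delta)\le\varepsilon$ for all $\nu\in\mathcal E_0$.

### 3.3 The instance-wise frontier

A *design* is a deterministic sequence $u=(u_1,\dots,u_T)$ of distributions on the arms. Its regret and path length are
$$\mathrm{Reg}_y(u)=\max_i\sum_t y_t(i)-\sum_t\langle u_t,y_t\rangle,\qquad P(u)=\frac12\sum_{t<T}\|u_{t+1}-u_t\|_1 .$$
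For a variance budget $V\ge nT$, let
$$\mathcal D(V)=\Big\{u:\ \sum_t\frac1{u_t(i)}\le V\ \text{ for all } i\Big\}.$$
This set is nonempty, convex and compact. Its designs estimate every ATE with error $O(\sqrt V/T)$. Throughout, we write
$$h=\sqrt{nT\log\big(n(T+1)\big)},\qquad L=\log\Big(5+\frac{2nT^2}{Vh}\Big)\le\log(5+2T).$$

**Definition 3.1 (Frontier).** The frontier of $\nu$ is
$$F_\nu(V)=\min_{u\in\mathcal D(V)}\big\{\mathrm{Reg}_{y^\nu}(u)+h\,P(u)\big\}.$$

A useful lower bound must range over a neighborhood of $\nu$. To see why, take a table of fair coin flips. A policy with this table hard-wired can play each round's best arm with probability $1/2$ and explore uniformly otherwise. It is accurate on all instances, and its regret on the table is typically $-\Omega(T)$. No single policy achieves this on average over tables.

**Definition 3.2 (Neighborhood).** $\mathcal N_r(\nu)$ is the set of $\omega\in\mathcal E_0$ such that $|\sum_{s\le t}(y^\omega_s(i)-y^\nu_s(i))|\le r$ for all $t$ and $i$.

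Within $\mathcal N_r(\nu)$, every ATE $\bar\tau_t$ is within $2r/t$ of its value under $\nu$. The next condition is needed only for the local lower bound.

**Condition 3.3 (Margin $\kappa$).** For some $\kappa\in(0,1/2]$, we have $w:=\lceil 2h/\kappa\rceil\le T$, and the average of $y^\nu_t(i)$ over any $w$ or more consecutive rounds lies in $[\kappa,1-\kappa]$ for every arm $i$.

The condition allows binary rewards, abrupt changes, and any number of changes of the best arm.

## 4 Pareto optimality results

**Theorem 4.1 (Local lower bound).** *Let $\nu$ satisfy Condition 3.3, and set $V_\varepsilon=600\,\kappa^{-2}(T^2\varepsilon^2+nT)$. Every $\varepsilon$-accurate policy $\pi$, which may depend on $\nu$, satisfies*
$$\sup_{\omega\in\mathcal N_{3h/\kappa}(\nu)}\mathcal R_\omega(\pi)\ \ge\ F_\nu(V_\varepsilon)-n-1 .$$

**Sketch of proof.** The penalty $hP(u)$ is exactly the extra regret that an adversary can inflict on $u$ by moving the cumulative rewards by at most $h/2$ while keeping their totals. By the minimax theorem, a single such perturbation makes every design in $\mathcal D(V_\varepsilon)$ pay at least $F_\nu(V_\varepsilon)$. We smooth the perturbed table and use it as the mean of independent Bernoulli rewards.

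It remains to pass from designs to policies. We shift one arm's mean in inverse proportion to the probability that the policy samples it. A two-point argument then shows that the mean sampling probabilities of any accurate policy nearly belong to $\mathcal D(V_\varepsilon)$.

The frontier can be made explicit. For $d\in\mathbb R^T$, let $s(d)$ minimize $\sum_ts_t^2$ subject to
$$s_t=d_t+z_t-z_{t-1},\qquad |z_t|\le h,\qquad z_0=z_T=0 .$$
These are the slopes of a string pulled taut inside the tube of radius $h$ around the partial sums of $d$. With $s=s(d)$, define
$$\Gamma(d)=\sum_t\sqrt{|s_t|},\qquad B(d)=\min\Big\{\sum_t(s_t)_+,\ \sum_t(-s_t)_+\Big\}.$$

**Proposition 4.2 (Closed forms).** *Let $V\ge2nT$.*

*(i) If $n=2$ and $d_t=y_t(1)-y_t(2)$, then*
$$\frac{\Gamma(d)^2}{2V}\ \le\ F_\nu(V)+B(d)\ \le\ \frac{2\,\Gamma(d)^2}{V}.$$

*(ii) If $d^i_t=y_t(1)-y_t(i)\ge0$ for all $t$ and $i$, then*
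$$\frac1{2V}\sum_{i\ge2}\Gamma(d^i)^2\ \le\ F_\nu(V)\ \le\ \frac2V\sum_{i\ge2}\Gamma(d^i)^2 .$$

*(iii) If moreover $d^i_t=\Delta_i$ for all $t$, then $F_\nu(V)=\frac{T^2}{V}\sum_i\Delta_i$.*

With $e=\sqrt V/T$ and $\mathcal R=F_\nu(V)$, part (i) reads
$$e\,\sqrt{\mathcal R+B}\ \asymp\ \frac1T\sum_{t\le T}\sqrt{|s_t|}.$$
This refines the worst-case law in three ways. Fluctuations that fit inside the tube cost nothing. A concentrated effect is cheaper to measure than a diffuse one, because the square root is concave. Reversals of the effect earn a credit $B$ that pays for exploration. Part (iii) with constant gaps gives back $e\sqrt{\mathcal R}\asymp\sqrt n$.

Each instance has its own optimal design. A policy that matches all of them must overspend the variance budget.

**Theorem 4.3 (Price of adaptation).** *There are absolute constants $c,C>0$ with the following property. Let $V\ge2nT$, $\beta\ge1$ and $L\ge C\beta$. If $\mathcal R_\nu(\pi)\le\beta\max\{F_\nu(V),h\}$ for all $\nu\in\mathcal E_0$, then every estimator satisfies*
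$$\sup_{\nu\in\mathcal E_0}e_\nu(\hat\Delta)\ \ge\ \frac cT\sqrt{\frac{VL}{\beta}} .$$

**Sketch of proof.** Suppose a constant gap vanishes at an unknown time $m$. To be competitive for this $m$, the policy must spend a constant share of $V/\beta$ on the rounds in $(m/2,m]$. It has to do so for about $L$ dyadic values of $m$.

## 5 Confidence Sequence and Main Algorithm

Let $p_t(i)>0$ be the probability of $S_t=i$ given the past. Define
$$W_t(i)=\sum_{s\le t}\frac1{p_s(i)},\qquad \hat{\mathcal V}_t(i,j)=W_t(i)+W_t(j).$$

### 5.1 A finite-sample CS

Our algorithm has no fixed exploration schedule, so we need a CS that does not require one. For $i\ne j$, $\delta\in(0,1)$ and $v_0>0$, let
$$Z_t(i,j)=\frac{\mathbf 1\{S_t=i\}R_t}{p_t(i)}+\frac{\mathbf 1\{S_t=j\}(1-R_t)}{p_t(j)},\qquad b(v)=\sqrt{(v+v_0)\log\frac{4(1+v/v_0)}{\delta^2}} .$$

**Proposition 5.1.** *For every instance and every policy with positive sampling probabilities,*
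$$I_t(i,j)=\frac1t\Big[\,t-\sum_{s\le t}Z_s(j,i)-b(\hat{\mathcal V}_t),\ \ \sum_{s\le t}Z_s(i,j)-t+b(\hat{\mathcal V}_t)\Big]$$
*is a $(1-\delta)$ CS, where $\hat{\mathcal V}_t=\hat{\mathcal V}_t(i,j)$. Its length satisfies $\mathbb E|I_t(i,j)|\le3\,b(\mathbb E\hat{\mathcal V}_t)/t$.*

### 5.2 Main algorithm

The algorithm charges each arm for the variance it accumulates. The price rises exponentially as the budget is used.

> **Algorithm 1: `EXP3-N-VB`**
>
> **Input:** $T$ and $V\ge nT$. Set $\eta=h/(nT)$, $\Psi(x)=\frac hn e^{x/(2V)}$, $W_0\equiv0$ and $q_1\equiv1/n$.
>
> **For** $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\mathrm{KL}(p\,\|\,q_t)+\eta\sum_i\Psi\big(W_{t-1}(i)+1/p(i)\big)$ over distributions $p$.
> 2. Draw $S_t\sim p_t$, draw $A_t$ by the sampling rule, and observe $R_t$.
> 3. Update $W_t$ and report the intervals $I_t(i,j)$.
> 4. Set $\hat\ell_t(i)=\mathbf 1\{S_t=i\}(1-R_t)/p_t(i)$ and $\tilde q_{t+1}(i)\propto p_t(i)e^{-\eta\hat\ell_t(i)}$.
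> 5. Set $q_{t+1}(i)=(T\tilde q_{t+1}(i)+1/n)/(T+1)$.
>
> **Return** $\hat\Delta(i,j)=\frac1T\sum_tR_t\Big(\frac{\mathbf 1\{S_t=i\}}{p_t(i)}-\frac{\mathbf 1\{S_t=j\}}{p_t(j)}\Big)$.

Step 1 minimizes a separable, strictly convex function over the simplex.

**Theorem 5.2.** *For every $\nu\in\mathcal E_0$, `EXP3-N-VB` has the following guarantees.*

*(i) **(Regret upper bound)** $\mathcal R_\nu\le F_\nu(V)+2h$.*

*(ii) **(Estimation error and CS width)** $e_\nu(\hat\Delta)\le2\sqrt{VL}/T$. With $v_0=4VL$, we also have $\mathbb E|I_t(i,j)|\le9\sqrt{VL\log(8/\delta^2)}/t$ for all $t\le T$.*

*(iii) **(Instance-wise Pareto optimality)** Let $\varepsilon\ge\sqrt{n/T}$ and run the algorithm with $V=V_\varepsilon$. It is $(70\sqrt L\,\varepsilon/\kappa)$-accurate. If $\nu$ has margin $\kappa$, then for every $\varepsilon$-accurate policy $\pi$,*
$$\mathcal R_\nu(\texttt{EXP3-N-VB})\ \le\sup_{\omega\in\mathcal N_{3h/\kappa}(\nu)}\mathcal R_\omega(\pi)+3h .$$

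The comparison in (iii) has leading constant one, including when the regrets are negative. By Theorem 4.3, once $L$ exceeds an absolute constant and $V\ge 2nT$, no policy satisfying (i) can improve the worst-case error in (ii) by more than a constant factor.

Our lower bounds concern a fixed horizon, but the algorithm does not need to know it.

**Corollary 5.3 (Unknown horizon).** *Fix $\alpha\in[0,1)$. For $m=1,2,\dots$, run a fresh copy of Algorithm 1 for $2^{m-1}$ rounds with budget $n2^{m(1+\alpha)}$. Compute $\hat\Delta$ and the CS, with $v_0=1$, from all rounds so far. At every time $T$, the error and the expected CS length are $\tilde O(\sqrt n\,T^{(\alpha-1)/2})$. Moreover,*
$$\mathcal R_\nu\le\mathrm{Reg}_{y^\nu}(u)+h\,(P(u)+7)$$
*for every design $u$ with $\sum_{s\le t}1/u_s(i)\le nt^{1+\alpha}$ for all $i$ and all $t\le T$.*

One admissible design mixes the best arm in hindsight with uniform exploration at rate $t^{-\alpha}$. It has $P(u)\le1$ and regret at most $T^{1-\alpha}/(1-\alpha)$. So the corollary contains the rates stated for `EXP3-N-CS`, without the variance-growth assumption of Wang et al. (2025).

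## 6 Examples

We give exact calculations and report no simulations. Take $n=2$, rewards in $[1/4,3/4]$, and $T$ a large even fourth power. Set $V=4T$. The error of `EXP3-N-VB` is then $O(\sqrt{\log T/T})$, close to that of a uniform A/B test.

**Instance 1: steady effect.** The gap is $T^{-1/4}/2$ in every round. Proposition 4.2(iii) gives $F_\nu(V)=T^{3/4}/8$. By Theorem 4.1, every $O(T^{-1/2})$-accurate policy has regret $\Omega(T^{3/4})$ near this instance.

**Instance 2: burst.** The gap is $1/2$ on an unknown window of $T^{3/4}$ rounds and zero elsewhere. The final ATE is the same as in Instance 1. The design that gives the worse arm probability $T^{-1/4}/2$ in the window and $1/2$ outside it lies in $\mathcal D(V)$. Hence $F_\nu(V)\le\sqrt T/4+h$, and `EXP3-N-VB` has regret $O(\sqrt{T\log T})$.

In contrast, `EXP3-N-CS` plays each arm with probability at least $t^{-\alpha}/2$, so its regret is at least $T^{3/4-\alpha}/4$. Its error guarantee is $\tilde O(T^{-1/2})$ only for $\alpha=0$, where its regret is $\Omega(T^{3/4})$.

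**Instance 3: reversal.** The gap is $1/2$ in the first half and $-1/2$ in the second. Giving the currently better arm probability $3/4$ is feasible, so $F_\nu(V)\le-T/8+h/2$. The algorithm beats the best fixed arm by a linear amount while keeping the same accuracy.

## Appendix A: Proof of Theorem 4.1

For a table $\mu$, write $\omega\sim\mathrm{Ber}(\mu)$ for a table of independent Bernoulli entries with means $\mu$. The *mean design* of $\pi$ under $\mu$ is $\bar u_t(i)=\mathbb P(S_t=i)$, where the probability includes the draw of $\omega$. The arm $S_t$ is independent of the row $\omega_t$, and the maximum is convex. Hence
$$\mathbb E_{\omega\sim\mathrm{Ber}(\mu)}\mathcal R_\omega(\pi)\ge\mathrm{Reg}_\mu(\bar u).\tag{1}$$

**Lemma A.1.** *Let $\kappa\in(0,1/2]$ and let $\mu$ have entries in $[\kappa/2,1-\kappa/2]$. Let $\bar u$ be the mean design under $\mu$ of an $\varepsilon$-accurate policy. Then some $\tilde u\in\mathcal D(V_\varepsilon)$ satisfies $\sum_{t,i}(\tilde u_t(i)-\bar u_t(i))_+\le n$.*

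*Proof.* Let $\gamma=\sqrt{V_\varepsilon/2}$, so that $\gamma\ge n$, and let $\phi_t(i)=\min\{1/\bar u_t(i),\gamma\}$. We claim that
$$\sum_t\phi_t(i)\le\gamma^2\quad\text{for every } i.\tag{2}$$

Suppose instead that $\Phi:=\sum_t\phi_t(i)>\gamma^2$ for some $i$. Put $c_0=\kappa/4\le1/8$ and $\theta_t=c_0\gamma\phi_t(i)/\Phi$. Since $\phi_t(i)\le\gamma$ and $\bar u_t(i)\phi_t(i)\le1$,
$$\theta_t\le c_0,\qquad\sum_t\theta_t=c_0\gamma,\qquad\sum_t\bar u_t(i)\theta_t^2\le\frac{c_0^2\gamma^2}{\Phi}\le c_0^2 .$$
Obtain $\mu'$ from $\mu$ by adding $\theta_t$ to $\mu_t(i)$ for each $t$. Its entries lie in $[c_0,1-c_0]$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observed history, including any internal randomness, under $\mathrm{Ber}(\mu)$ and $\mathrm{Ber}(\mu')$. All units report the same bit in each round, and the sampling rule does not depend on the instance. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ therefore give
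$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\sum_t\bar u_t(i)\theta_t^2}{c_0(1-c_0)}\le\frac17 .$$
By Pinsker's inequality, the total variation distance is below $1/3$.

Fix $j\ne i$ and let $X=T\hat\Delta(i,j)$. Under either law, the random target $T\bar\tau_T(i,j)$ has variance at most $T/2$. Its two means $m_0$ and $m_1$ differ by $c_0\gamma$. Accuracy holds for each realized table, so $\mathbb E_k|X-m_k|\le T\varepsilon+\sqrt{T/2}$ for $k=0,1$. On the other hand,
$$\mathbb E_0|X-m_0|+\mathbb E_1|X-m_1|\ge c_0\gamma\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\tfrac23c_0\gamma .$$
Thus $\gamma\le12(T\varepsilon+\sqrt{T/2})/\kappa$, and so $V_\varepsilon=2\gamma^2\le576\kappa^{-2}(T^2\varepsilon^2+T/2)$. This contradicts the definition of $V_\varepsilon$ and proves (2).

Now let $a_t(i)=(1/\gamma-\bar u_t(i))_+$, so that $\bar u_t(i)+a_t(i)=1/\phi_t(i)$. A round with $a_t(i)>0$ contributes $\gamma$ to the sum in (2), so there are at most $\gamma$ such rounds. Hence $\sum_ta_t(i)\le1$. Also $\|a_t\|_1\le n/\gamma\le1$.

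Set $\tilde u_t=(\bar u_t+a_t)/(1+\|a_t\|_1)$. Then $\sum_t1/\tilde u_t(i)\le2\gamma^2=V_\varepsilon$. Finally, $\tilde u\le\bar u+a$ entrywise, which gives the stated bound. ∎

*Proof of Theorem 4.1.* Write $y=y^\nu$, $\mathcal D=\mathcal D(V_\varepsilon)$ and $F=F_\nu(V_\varepsilon)$. The formula for $\mathrm{Reg}$ makes sense for any real table.

**Step 1: a least favorable table.** Let $\mathcal Z$ be the set of sequences $z_0,\dots,z_T\in\mathbb R^n$ with $z_0=z_T=0$ and $\|z_t\|_\infty\le h/2$. Put $y^z_t=y_t+z_t-z_{t-1}$. Each arm has the same total under $y^z$ and $y$. Summation by parts gives
$$\mathrm{Reg}_{y^z}(u)=\mathrm{Reg}_y(u)+\sum_{t<T}\langle z_t,u_{t+1}-u_t\rangle .$$
The maximum of this expression over $\mathcal Z$ is $\mathrm{Reg}_y(u)+hP(u)$. It is affine in each of $u$ and $z$, and both sets are convex and compact. By the minimax theorem, there is $z\in\mathcal Z$ with $\mathrm{Reg}_{y^z}(u)\ge F$ for all $u\in\mathcal D$.

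**Step 2: smoothing.** Partition the rounds into intervals with lengths in $[w,2w)$. Let $\mu$ be obtained by averaging $y^z$ over each interval. These averages differ from those of $y$ by at most $h/w\le\kappa/2$. So $\mu$ has entries in $[\kappa/2,1-\kappa/2]$.

If $u\in\mathcal D$, its interval average $u^\circ$ also lies in $\mathcal D$, by convexity of $1/x$. Therefore
$$\mathrm{Reg}_\mu(u)=\mathrm{Reg}_{y^z}(u^\circ)\ge F\quad\text{for all }u\in\mathcal D.\tag{3}$$
The partial sums of $\mu$ and $y$ differ by at most $h/2$ at the ends of the intervals. Both tables have entries in $[0,1]$, so their partial sums differ by at most $h/2+w$ everywhere.

**Step 3: randomization.** Draw $\omega\sim\mathrm{Ber}(\mu)$, and take $\bar u$ and $\tilde u$ from Lemma A.1. By (1) and (3),
$$\mathbb E\,\mathcal R_\omega(\pi)\ge\mathrm{Reg}_\mu(\bar u)\ge\mathrm{Reg}_\mu(\tilde u)-n\ge F-n .$$
By the maximal form of Hoeffding's inequality, all partial sums of $\omega$ are within $h$ of those of $\mu$, except with probability at most $2ne^{-2h^2/T}\le1/(2T)$. Since $h\ge2$ and $\kappa\le1/2$, we have $3h/2+w\le3h/\kappa$. So $\omega\in\mathcal N_{3h/\kappa}(\nu)$ outside this exceptional event. Regrets lie in $[-T,T]$, and hence
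$$\mathbb E\,\mathcal R_\omega(\pi)\le\sup_{\omega\in\mathcal N_{3h/\kappa}(\nu)}\mathcal R_\omega(\pi)+1 .\qquad∎$$

## Appendix B: Proof of Proposition 4.2

Let $s=s(d)$ with offsets $z$, and write $\mathrm{TV}(x)=\sum_{t<T}|x_{t+1}-x_t|$. The derivative of $\sum_ts_t^2$ in $z_t$ is $2(s_t-s_{t+1})$. Optimality therefore implies
$$s_{t+1}>s_t\ \Rightarrow\ z_t=h,\qquad s_{t+1}<s_t\ \Rightarrow\ z_t=-h.\tag{4}$$
For any $x\in\mathbb R^T$ we have $\langle x,s-d\rangle=-\sum_{t<T}z_t(x_{t+1}-x_t)$. Hence
$$\langle x,d\rangle+h\,\mathrm{TV}(x)\ge\langle x,s\rangle.\tag{5}$$
By (4), equality holds in (5) whenever $x_t$ is a nonincreasing function of $s_t$.

**Claim (i).** Let $x_t=u_t(2)$. Then $P(u)=\mathrm{TV}(x)$ and $\mathrm{Reg}_y(u)=(-\sum_td_t)_++\langle x,d\rangle$. Put $x'_t=x_t$ if $s_t\ge0$, and $x'_t=1-x_t$ otherwise. Since $\sum_ts_t=\sum_td_t$, (5) gives
$$\mathrm{Reg}_y(u)+hP(u)\ \ge\ \Big(-\sum_ts_t\Big)_++\langle x,s\rangle\ =\ \sum_t|s_t|x'_t-B(d).\tag{6}$$
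For $u\in\mathcal D(V)$ we have $\sum_t1/x'_t\le2V$. By Cauchy–Schwarz, $\sum_t|s_t|x'_t\ge\Gamma(d)^2/(2V)$.

For the upper bound, take $x'_t=\min\{1/2,\ 2\Gamma(d)/(V\sqrt{|s_t|})\}$, read as $1/2$ when $s_t=0$. Both arms have probability at least $x'_t$, and $\sum_t1/x'_t\le2T+V/2\le V$. The resulting $x_t$ is nonincreasing in $s_t$, so (6) is an equality. Finally, $\sum_t|s_t|x'_t\le2\Gamma(d)^2/V$.

**Claim (ii).** First, $d\ge0$ implies $s\ge0$. Indeed, let $(a,b]$ be a maximal run of rounds on which $s$ equals its minimum. By (4), $z_a\le0\le z_b$. So the sum of $s$ over the run is at least the sum of $d$, which is nonnegative.

Let $s^i=s(d^i)$, and write $u(i)$ for the sequence $(u_t(i))_t$. We have
$$\mathrm{Reg}_y(u)=\sum_{i\ge2}\langle u(i),d^i\rangle\ge0,\qquad\frac12\sum_{i\ge2}\mathrm{TV}(u(i))\le P(u)\le\sum_{i\ge2}\mathrm{TV}(u(i)).$$
By (5) and Cauchy–Schwarz, every $u\in\mathcal D(V)$ satisfies
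$$\mathrm{Reg}_y(u)+hP(u)\ge\frac12\sum_{i\ge2}\langle u(i),s^i\rangle\ge\frac1{2V}\sum_{i\ge2}\Gamma(d^i)^2 .$$

For the upper bound, take $u_t(i)=\min\{1/n,\ 2\Gamma(d^i)/(V\sqrt{s^i_t})\}$ for $i\ge2$, read as $1/n$ when $s^i_t=0$. Arm 1 receives the remaining mass, which is at least $1/n$. This design is feasible because $nT+V/2\le V$. It gives equality in (5) for each $i\ge2$, and $\langle u(i),s^i\rangle\le2\Gamma(d^i)^2/V$.

**Claim (iii).** By Cauchy–Schwarz, every $u\in\mathcal D(V)$ has $\sum_tu_t(i)\ge T^2/V$. The constant design with $u_t(i)=T/V$ for $i\ge2$ is feasible, attains this bound, and has $P(u)=0$. ∎

## Appendix C: Proof of Theorem 4.3

Let $\varepsilon=\sup_\nu e_\nu(\hat\Delta)$. For $m\le T$, define a table $\mu^m$ as follows. Arm 1 has mean $3/4$ throughout. Every other arm has mean $1/4$ in rounds $t\le m$ and $3/4$ afterwards.

Let $\bar u$ be the mean design under $\mu^T$. Through round $m$, it is also the mean design under $\mu^m$. Apply Lemma A.1 to $\mu^T$ with $\kappa=1/2$. This gives $\tilde u\in\mathcal D(V_\varepsilon)$ with $V_\varepsilon=2400(T^2\varepsilon^2+nT)$.

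Put $r_m=(n-1)m^2/V$. Let $\mathcal M$ be the set of powers of two $m\le T$ with $r_m\ge h$. Every such $m$ is at least 2.

Fix $m\in\mathcal M$. Let $u$ give each arm $i\ge2$ probability $2m/V\le1/n$ through round $m$, and let it be uniform afterwards. Then $u\in\mathcal D(V)$, $P(u)\le1$ and $\mathrm{Reg}_{\mu^m}(u)=r_m$. For $\omega\sim\mathrm{Ber}(\mu^m)$, it follows that $F_\omega(V)\le r_m+h+\xi$, where
$$\xi=\max_i\Big|\sum_t(\omega_t(i)-\mu^m_t(i))\Big|+\Big|\sum_t\langle u_t,\omega_t-\mu^m_t\rangle\Big| .$$
Second moments give $\mathbb E\xi\le(\sqrt{nT}+\sqrt T)/2\le h$. By (1) and the hypothesis on $\pi$,
$$\frac12\sum_{t\le m}\sum_{i\ge2}\bar u_t(i)\le\mathbb E\,\mathcal R_\omega(\pi)\le\beta(r_m+2h)\le3\beta r_m .$$
Since $n\le h\le r_m$, we get $\sum_{t\le m}\sum_{i\ge2}\tilde u_t(i)\le7\beta r_m$. Cauchy–Schwarz then yields
$$\sum_{m/2<t\le m}\ \sum_{i\ge2}\frac1{\tilde u_t(i)}\ge\frac{((n-1)m/2)^2}{7\beta r_m}=\frac{(n-1)V}{28\beta}.$$
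The ranges $(m/2,m]$ are disjoint. Summing over $\mathcal M$ and using $\tilde u\in\mathcal D(V_\varepsilon)$ gives $V_\varepsilon\ge|\mathcal M|V/(28\beta)$.

It remains to count $\mathcal M$. With $x=nT^2/(Vh)$, we have $|\mathcal M|\ge\frac12\log_2(x/8)$. If $L>4$, then $x\ge24$ and $L\le\log(3x)$, so $|\mathcal M|\ge(L-4)/2$. Using $nT\le V/2$, we conclude that
$$T^2\varepsilon^2\ge V\Big(\frac{L-4}{134400\,\beta}-\frac12\Big).$$
This proves the theorem when $L\ge C\beta$ for a large enough absolute constant $C$. ∎

## Appendix D: Proof of Proposition 5.1

Given the past, $Z_t=Z_t(i,j)$ is nonnegative and has mean $1+y_t(i)-y_t(j)$. Its second moment is at most $1/p_t(i)+1/p_t(j)$.

Let $X_t=t+t\bar\tau_t(i,j)-\sum_{s\le t}Z_s$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp(\theta X_t-\theta^2\hat{\mathcal V}_t/2)$ is a supermartingale for each $\theta\ge0$. Average it over $\theta=|\zeta|$ with $\zeta\sim N(0,1/v_0)$. The result is a nonnegative supermartingale $M_t$ with $M_0=1$.

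When $X_t\ge0$, replacing $|\zeta|$ by $\zeta$ can only decrease the average. So
$$M_t\ge\Big(1+\frac{\hat{\mathcal V}_t}{v_0}\Big)^{-1/2}\exp\Big(\frac{X_t^2}{2(\hat{\mathcal V}_t+v_0)}\Big).$$
Thus $X_t\ge b(\hat{\mathcal V}_t)$ implies $M_t\ge2/\delta$. By Ville's inequality, the probability that this ever happens is at most $\delta/2$. This gives the upper endpoint, and exchanging $i$ and $j$ gives the lower one.

For the length,
$$t\,|I_t(i,j)|\le2b(\hat{\mathcal V}_t)+\Big|\sum_{s\le t}\Big(\frac{\mathbf 1\{S_s=i\}}{p_s(i)}+\frac{\mathbf 1\{S_s=j\}}{p_s(j)}-2\Big)\Big| .$$
The sum is a martingale with second moment at most $\mathbb E\hat{\mathcal V}_t$. The function $b$ is concave, as the geometric mean of two positive concave functions, and $b(v)\ge\sqrt v$. Jensen's inequality completes the proof. ∎

## Appendix E: Proofs of Theorem 5.2 and Corollary 5.3

Lemma E.1 and Claims (i) and (ii) below hold for all $T\ge1$, without the assumption $n\le T$.

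Let $\lambda=\log(n(T+1))$, so that $\lambda/\eta=\eta nT=h$. Step 5 of the algorithm ensures $0\le-\log q_t(i)\le\lambda$.

The objective in Step 1 diverges at the boundary of the simplex, so $p_t$ is an interior point. Comparing its objective value with that of the uniform distribution shows, by induction, that each $W_t(i)$ has a deterministic finite bound. All expectations below are therefore finite.

The first-order condition in Step 1 is
$$p_t(i)=\frac{q_t(i)e^{\eta g_t(i)}}{C_t},\qquad g_t(i):=\frac{\Psi'(W_t(i))}{p_t(i)^2},\tag{7}$$
where $C_t$ is a normalizing constant.

**Lemma E.1.** *For every $T'\le T$ and every deterministic sequence of distributions $u=(u_1,\dots,u_{T'})$,*
$$\mathbb E\sum_{t\le T'}\langle u_t-p_t,\ y_t+g_t\rangle\le h\big(\tfrac32+P(u)\big).$$

*Proof.* By (7), $0\le\mathrm{KL}(p_t\|q_t)=\eta\langle p_t,g_t\rangle-\log C_t$. Therefore
$$\eta\langle u_t-p_t,g_t\rangle\le\langle u_t,\log p_t-\log q_t\rangle .$$
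Applying $e^{-x}\le1-x+x^2/2$ to the normalizer in Step 4 gives
$$\eta\langle p_t-u_t,\hat\ell_t\rangle\le\langle u_t,\log\tilde q_{t+1}-\log p_t\rangle+\frac{\eta^2}2\langle p_t,\hat\ell_t^{\,2}\rangle .$$
By Step 5, $\log\tilde q_{t+1}\le\log q_{t+1}+\log(1+1/T)$. Over all rounds, the last term contributes at most $T\log(1+1/T)\le\log(T+1)$. Summation by parts gives
$$\sum_{t\le T'}\langle u_t,\log q_{t+1}-\log q_t\rangle\le\log n+\sum_{t=2}^{T'}\langle u_t-u_{t-1},-\log q_t\rangle\le\log n+\lambda P(u).$$
Combining these bounds,
$$\eta\sum_{t\le T'}\langle u_t-p_t,\ g_t-\hat\ell_t\rangle\le\lambda(1+P(u))+\frac{\eta^2}2\sum_{t\le T'}\langle p_t,\hat\ell_t^{\,2}\rangle .$$
Given the past, $\hat\ell_t(i)$ has mean $1-y_t(i)$, and $\langle p_t,\hat\ell_t^{\,2}\rangle$ has mean at most $n$. Take expectations and divide by $\eta$. ∎

*Proof of Theorem 5.2, Claim (i).* Fix $T'\le T$, and suppose $\sum_{t\le T'}1/u_t(i)\le V$ for all $i$. Define
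$$G_i=\sum_{t\le T'}p_t(i)g_t(i)=\sum_{t\le T'}\frac{\Psi'(W_t(i))}{p_t(i)} .$$
By convexity, $\Psi(W_t(i))-\Psi(W_{t-1}(i))\le\Psi'(W_t(i))/p_t(i)$. Hence
$$\Psi(W_{T'}(i))\le\frac hn+G_i.\tag{8}$$
For positive numbers, $u/p^2\ge2/p-1/u$. Also, $\Psi'=\Psi/(2V)$ is increasing. Therefore
$$\sum_{t\le T'}(u_t(i)-p_t(i))g_t(i)\ \ge\ G_i-\sum_{t\le T'}\frac{\Psi'(W_t(i))}{u_t(i)}\ \ge\ G_i-\frac{\Psi(W_{T'}(i))}2\ \ge\ \frac{G_i}2-\frac h{2n}.$$
Summing over $i$ and applying Lemma E.1,
$$\mathbb E\sum_{t\le T'}\langle u_t-p_t,y_t\rangle+\frac12\,\mathbb E\sum_iG_i\le h\,(2+P(u)).\tag{9}$$
Take $T'=T$. We have $G_i\ge0$ and $\mathcal R_\nu=\mathrm{Reg}_y(u)+\mathbb E\sum_t\langle u_t-p_t,y_t\rangle$. Minimizing over $u\in\mathcal D(V)$ proves the claim. ∎

*Proof of Theorem 5.2, Claim (ii).* Keep $T'=T$. The uniform design is feasible, so (9) gives $\mathbb E\sum_jG_j\le2T+4h$. Let $H_i=\sum_tg_t(i)$. Lemma E.1, applied with every $u_t$ equal to the point mass at $i$, gives
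$$\mathbb EH_i\le\mathbb E\sum_jG_j+T+\tfrac32h\le3T+\tfrac{11}2h .$$
By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$G_i\le\sqrt{H_i\cdot\frac{T\,\Psi(W_T(i))}{2V}}\le\frac{\Psi(W_T(i))}2+\frac{TH_i}{4V}.$$
Together with (8), this yields $\Psi(W_T(i))\le2h/n+TH_i/(2V)$. Since $V\ge nT$,
$$\mathbb E\,e^{W_T(i)/(2V)}\le2+\frac{nT(3T+11h/2)}{2Vh}\le5+\frac{2nT^2}{Vh}=e^L .$$
By Jensen's inequality,
$$\mathbb E\,W_T(i)\le2VL.\tag{10}$$
The variable $T(\hat\Delta(i,j)-\bar\tau_T(i,j))$ is a sum of martingale differences. Its second moment is at most $\mathbb E\hat{\mathcal V}_T(i,j)\le4VL$, which gives the error bound. The CS bound follows from Proposition 5.1, because $b(4VL)=\sqrt{8VL\log(8/\delta^2)}$ when $v_0=4VL$. ∎

*Proof of Theorem 5.2, Claim (iii).* For $\varepsilon\ge\sqrt{n/T}$ we have $V_\varepsilon\le1200\,T^2\varepsilon^2/\kappa^2$, so the accuracy follows from Claim (ii). Condition 3.3 implies $T\ge4h$. Hence $h^2\ge nT\ge4nh$, and so $h\ge n+1$. Now combine Claim (i) with Theorem 4.1. ∎

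*Proof of Corollary 5.3.* Let $h_m$ be the value of $h$ for horizon $2^{m-1}$. Every epoch that has begun by time $T$ satisfies $2^{m-1}\le T$ and $h_m\le h\sqrt{2^{m-1}/T}$. Hence $\sum_mh_m\le3.5h$.

Epoch $m$ ends before round $2^m$, so the restriction of $u$ to it respects the budget $n2^{m(1+\alpha)}$. Apply (9) to each epoch, using a prefix for the last one, and sum. This gives the regret bound.

Next, extend the instance arbitrarily to complete the last epoch, and sum (10) over the epochs. This gives $\mathbb EW_T(i)=O(nT^{1+\alpha}\log(5+2T))$. The error bound follows as in Claim (ii), and the CS bound follows from Proposition 5.1. ∎
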